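\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\smin}{\sigma_{\min}^{+}}
\newcommand{\poly}{\mathrm{poly}}
\providecommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\range}{\mathop{\mathrm{range}}}
\newcommand{\trace}{\mathop{\mathrm{trace}}}
\newtheorem{remark}{Remark}[section]

\title{The hardness of finding a cheap preconditioner for singular indefinite symmetric systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a symmetric matrix that is nonsingular or semidefinite, convex optimization gives a nearly optimal diagonal preconditioner. We show that the problem is intractable for matrices that are both singular and indefinite, and that it remains so if any cheap preconditioner is accepted. Fix $0<\delta<1$. Under randomized reductions, it is NP-hard to distinguish two kinds of rational $n\times n$ matrix. For the first, some diagonal preconditioner lets MINRES reduce every compatible residual by a factor $2^{-n}$ in two iterations. For the second, every positive diagonal preconditioner leaves MINRES stagnating for $n^{1-\delta}$ iterations, and every positive-definite preconditioner that can be applied in $P\le n^{2-\delta}$ operations leaves it stagnating for $n^{1-\delta}/\sqrt P$ iterations, with condition number at least $2^n$. Stagnation refers to a worst-case compatible right-hand side, the preconditioned residual norm, and exact arithmetic.

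We also give an approximation algorithm. If $q$ is the least of the numbers of positive, negative, and zero eigenvalues, the best condition number under diagonal scaling can be attained to within a factor $O(1+qn)$, in polynomial time for each fixed $q$.
\end{abstract}

\begin{keywords}
MINRES, preconditioning, diagonal scaling, singular matrix, indefinite matrix, condition number, NP-hardness
\end{keywords}

\begin{AMS}
15A12, 65F08, 65F10, 65F35, 68Q17
\end{AMS}

\section{Introduction}\label{sec:intro}

This paper is about choosing a positive-definite preconditioner $M$ for a compatible system $Ax=b$, where $A\in\Real^{n\times n}$ is symmetric and nonzero, and may be indefinite and singular. The natural solvers are MINRES \cite{PS75} and MINRES-QLP \cite{CPS11}, whose iterates coincide on such systems in exact arithmetic. As in \cite{CPS11}, the condition number $\kappa(A)=\norm{A}\norm{A^\dagger}$ is the ratio of the extreme nonzero singular values. We write
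\[
 \kappa_M(A)=\kappa(M^{-1/2}AM^{-1/2}),\qquad
 \kappa^*(A)=\inf\{\kappa(DAD): D\text{ positive diagonal}\}.
\]

Choi, Paige, and Saunders \cite[section~7]{CPS11} ask how to build a preconditioner that saves iterations on singular systems. When no structure is known, they suggest diagonal scaling, binormalization \cite{LG04}, and incomplete factorization, and they show by singular indefinite examples that scaling can reduce $\kappa$ by many orders of magnitude. Later work on singular systems, such as \cite{LMR,Mor}, analyzes given preconditioners and the solutions they produce.

Optimal scaling goes back to Forsythe and Straus \cite{FS55}, Bauer \cite{B63}, and van der Sluis \cite{vdS69}. It reduces to convex optimization for matrices of full rank \cite{SO90,BM94,QGHYZ} and for semidefinite matrices \cite{GB15}, and fast algorithms are now available in the definite case \cite{JLMSST,GQUY}. Related problems are known to be NP-hard, including scaling to prescribed row sums \cite{K96} and selecting a well-conditioned set of columns \cite{CM09}. We know of no earlier hardness result for $\kappa^*$, or for the number of preconditioned MINRES iterations.

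Here we treat the remaining case, in which $A$ is singular and indefinite at once. There are three results.
\begin{enumerate}
\item For every fixed $a>0$, it is NP-hard to distinguish $\kappa^*(A)=1$ from $\kappa^*(A)\ge 2^{n^a}$ (Theorem~\ref{thm:scaling}).

\item A large condition number need not slow MINRES down, and a user need not insist on a diagonal preconditioner. Our main result (Theorem~\ref{thm:main} and Corollary~\ref{cor:search}) covers both points. Suppose a diagonal $M$ with $\kappa_M(A)\le1+2^{-n}$ is promised to exist, and fix $0<\delta<1$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm can always find a diagonal preconditioner with which MINRES halves every compatible preconditioned residual in $n^{1-\delta}$ iterations. Nor can it always find a preconditioner of any form that costs $n^{2-\delta}$ operations to apply and gives $\kappa_M(A)<2^n$. For intermediate costs $P$, the corresponding iteration bound is $n^{1-\delta}/\sqrt P$.

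\item If the nullity, the number of positive eigenvalues, or the number of negative eigenvalues is bounded, then $\kappa^*(A)$ can be attained to within a factor $O(n)$ in polynomial time (Theorem~\ref{thm:alg}).
\end{enumerate}

The exponents $1-\delta$ for diagonal preconditioners and $2-\delta$ for the cost are essentially best possible: MINRES terminates within $n$ iterations, and some dense $M$ always gives $\kappa_M(A)=1$. The hardness concerns the construction of a preconditioner. The systems themselves can of course be solved in polynomial time by elimination.

\subsection{Notation}

The symbols $\norm{\cdot}$ and $\norm{\cdot}_F$ denote the 2-norm and the Frobenius norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$, and $\smin$ is the smallest nonzero one. A matrix is \emph{orthonormal} if its columns are. We write $\poly(n)$ for a quantity bounded by $n^a$ with $a$ an absolute constant. Input matrices are rational and running times are counted in bit operations. A \emph{formula} is a Boolean formula in conjunctive normal form with three literals per clause. All preconditioners are symmetric positive definite.

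\subsection{Overview}

Section~\ref{sec:minres} defines the cost of a preconditioner and gives a criterion for stagnation. Section~\ref{sec:scaling} encodes satisfiability in diagonal scaling. The main theorem is proved in section~\ref{sec:general}, with one lemma deferred to appendix~\ref{app}. Section~\ref{sec:alg} contains the approximation algorithm.

\section{Preconditioned MINRES}\label{sec:minres}

Given $M$, put
\[
 C=M^{-1/2},\qquad B=CAC .
\]
Started from $x_0=0$, preconditioned MINRES has residuals $r_k$ with $\norm{Cr_k}=\min\norm{\pi(B)Cb}$, where the minimum is over polynomials $\pi$ of degree at most $k$ with $\pi(0)=1$. The worst-case reduction on compatible systems is
\[
 \phi_k(A,M)=\sup_{0\ne b\in\range(A)}\norm{Cr_k}/\norm{Cb}.
\]
It is nonincreasing in $k$. With $\kappa=\kappa_M(A)$, a polynomial of the form $1-\alpha\lambda^2$ gives
\begin{equation}\label{eq:two}
 \phi_2(A,M)\le\frac{\kappa^2-1}{\kappa^2+1}\le\kappa-1 .
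\end{equation}

\subsection{The cost of a preconditioner}

We say that $M$ has \emph{cost at most $P$} if $z\mapsto M^{-1}z$ is computed by a straight-line program of $P$ steps. Each step forms $\alpha y+\beta y'$, where $y$ and $y'$ are entries of $z$ or results of earlier steps, and $\alpha,\beta$ are arbitrary real constants. The \emph{shape} of the program is its choice of operands and outputs. There are at most $(n+P)^{2P+n}$ shapes, each with $2P$ constants. Both the shape and the constants may depend on $A$ in any way.

A diagonal $M$ has cost at most $n$. Incomplete factorizations, sparse approximate inverses, low-rank corrections, fast transforms, and linear multilevel cycles all have cost bounded by a multiple of their usual operation counts. Any products with $A$ made inside the preconditioner are part of that count.

\subsection{A criterion for stagnation}\label{sec:groups}

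Let $0<\eta<1$ and $1\le h\le n$. We divide the $h$ eigenvalues of $B$ of largest modulus into \emph{groups} as follows. Choose a remaining eigenvalue $\lambda_j$ of largest modulus as a \emph{center}, remove as one group all remaining eigenvalues within $\eta|\lambda_j|$ of it, and repeat. Ties are broken in favor of positive eigenvalues. Distinct centers satisfy
\begin{equation}\label{eq:sep}
 |\lambda_i-\lambda_j|>\eta\max\{|\lambda_i|,|\lambda_j|\}.
\end{equation}
The next lemma uses the interpolation argument of Greenbaum \cite{G79}.

\begin{lemma}\label{lem:stag}
Let $R=16n\eta^{-n}$. If $\sigma_h(B)\ge R\,\smin(B)$ and there are $k$ groups, then $\phi_k(A,M)\ge3/4$.
\end{lemma}

\begin{proof}
Let $\lambda_0$ be an eigenvalue of modulus $\smin(B)$, let $\lambda_1,\dots,\lambda_k$ be the centers, and let $v_0,\dots,v_k$ be corresponding unit eigenvectors. Put $\omega_i=\prod_{j\ne i}\lambda_j/(\lambda_j-\lambda_i)$. Then $|\omega_0|\le(1-1/R)^{-n}\le16/15$. For $i\ge1$, \eqref{eq:sep} gives $|\omega_i|\le\eta^{-n}/(R-1)\le1/(15n)$. Thus $\Omega\equiv\sum|\omega_i|\le4/3$.

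Define $b\in\range(A)$ by $Cb=\sum|\omega_i|^{1/2}v_i$, so that $\norm{Cb}^2=\Omega$. If $\pi$ has degree at most $k$ and $\pi(0)=1$, Lagrange interpolation and the Cauchy--Schwarz inequality give
\[
 1=\sum\omega_i\pi(\lambda_i)\le\Omega^{1/2}\norm{\pi(B)Cb}.
\]
Hence $\norm{Cr_k}/\norm{Cb}\ge1/\Omega$.
\end{proof}

\section{Diagonal scaling and satisfiability}\label{sec:scaling}

Take a formula with $n_v$ variables and $n_c$ clauses, and an integer $\rho\ge1$. Let $r=2n_v+2n_c$. Label the unit vectors of $\Real^r$ so that each literal $l$ has one, $e_l$, and each clause $c$ has two, $e_c$ and $e_{c'}$. Let $J$ be the permutation matrix that exchanges each literal with its negation, and let $e$ be a vector of ones. With coordinates in the order $l,c,c'$, define
\begin{equation}\label{eq:S}
 S=\begin{bmatrix}J&&\\&0&I\\&I&-ee^T\end{bmatrix},
 \qquad\text{so that}\quad
 S^{-1}=\begin{bmatrix}J&&\\&ee^T&I\\&I&0\end{bmatrix}.
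\end{equation}
Let $U$ have the following $m=2n_v+4n_c$ rows:
\begin{itemize}
\item $e_l^T$ for each literal $l$;
\item $e_{c'}^T$ for each clause $c$;
\item $(e_c+\rho e_l)^T$ for each \emph{occurrence} $(c,l)$ of a literal $l$ in a clause $c$.
\end{itemize}
Then $U$ has full column rank, and $A_0\equiv USU^T$ has rank $r$. Up to symmetry, its nonzero entries are
\begin{equation}\label{eq:entries}
 a_{l,\neg l}=a_{(c,l),c'}=1,\quad a_{c',g'}=-1,\quad
 a_{(c,l),\neg l}=\rho,\quad a_{(c,l),(g,\neg l)}=\rho^2,
\end{equation}
where $c$ and $g$ range over the clauses.

\begin{theorem}\label{thm:scaling}
If the formula is satisfiable, $\kappa^*(A_0)=1$. Otherwise $\kappa^*(A_0)\ge\rho^2/3$. Hence, for every fixed $a>0$, it is NP-hard to distinguish $\kappa^*=1$ from $\kappa^*\ge2^{m^a}$ for symmetric integer matrices of order $m$.
\end{theorem}

\begin{proof}
Given a satisfying assignment, select one occurrence of a true literal in each clause. For $\tau>0$, let $D$ have the entries
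\[
 \begin{array}{c|c|c|c|c}
 \text{true literal}&\text{false literal}&c'&\text{selected occurrence}&\text{other occurrence}\\ \hline
 \tau^{-2}&\tau^2&\tau&\tau^{-1}&\tau^3
 \end{array}
\]
No two selected occurrences are complementary. By \eqref{eq:entries}, as $\tau\to0$ every entry of $DA_0D$ tends to zero, except those that join $l$ to $\neg l$ and those that join $c'$ to the selected occurrence of $c$. These equal 1. The limit therefore has $r$ singular values equal to 1. Since $DA_0D$ has rank $r$ for every $\tau$, we have $\kappa(DA_0D)\to1$.

Now suppose the formula is unsatisfiable, and let $D$ be any positive diagonal matrix. If $G$ has full column rank and $S$ is nonsingular, then
\begin{equation}\label{eq:pinv}
 G^T(GSG^T)^\dagger G=S^{-1}.
\end{equation}
In each clause select an occurrence whose entry in $D$ is largest. Two selected occurrences $i=(c,l)$ and $j=(g,\neg l)$ must be complementary, since otherwise all selected literals could be made true. The vector $Ue_c$ is the indicator of the three occurrences in $c$. With $G=DU$ and $B=DA_0D$, \eqref{eq:S} and \eqref{eq:pinv} give
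\[
 1=e_c^TS^{-1}e_g\le\norm{B^\dagger}\,\norm{DUe_c}\,\norm{DUe_g}\le3\norm{B^\dagger}d_id_j .
\]
Also $\norm B\ge|B_{ij}|=\rho^2d_id_j$, so $\kappa(B)\ge\rho^2/3$. The last statement follows with $\rho=2^{\lceil m^a\rceil+1}$.
\end{proof}

\begin{remark}\rm
The same hardness holds for two-sided scalings $D_1A_0D_2$. Use formulas whose clauses are all-positive or all-negative, for which satisfiability is still NP-complete \cite[problem LO2]{GJ79}. Select occurrences by $D_1$ in the positive clauses and by $D_2$ in the negative ones, and argue as above.
\end{remark}

\section{General preconditioners and iteration counts}\label{sec:general}

Theorem~\ref{thm:scaling} exhibits only one large eigenvalue, which MINRES can remove at little expense, and it applies only to diagonal preconditioners. We now replace each index of $A_0$ by a block of indices and perturb each block at random. The perturbation does no harm to the good scaling of a satisfiable formula. However, it has too many degrees of freedom for a cheap preconditioner to cancel.

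\subsection{The perturbed matrix}

Fix $0<\delta<1$, and set
\begin{equation}\label{eq:sizes}
 h=(4000m^4)^{\lceil2/\delta\rceil},\qquad N=24h,\qquad n=mN,
 \qquad\text{so that}\quad n^{\delta/2}\ge4000m^4 .
\end{equation}
Let $\mathcal Q$ be the cube of block-diagonal matrices $\Phi=\diag(\Phi_1,\dots,\Phi_m)$ in which every entry of each $\Phi_i-I_N$ lies in $[0,4^{-n}]$. For $\Phi\in\mathcal Q$ define
\begin{equation}\label{eq:A}
 A=\Phi^T(A_0\otimes I_N)\Phi,\qquad\text{with blocks}\quad A_{ij}=a_{ij}\Phi_i^T\Phi_j .
\end{equation}
Let $C_i$ and $F_i$ be the $i$th block rows of $C$ and $AC$, each of size $N\times n$. Then
\begin{equation}\label{eq:Bsum}
 B=\sum_{i=1}^mF_i^TC_i .
\end{equation}

For $Z=\diag(Z_1,\dots,Z_m)$, let $\partial_Z$ denote the derivative with respect to $\Phi$ in the direction $\Phi Z$, with $C$ held fixed. Thus $\partial_ZA=Z^TA+AZ$. If $Z_j$ is the only nonzero block, then
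\begin{equation}\label{eq:derivs}
 \partial_ZF_i=A_{ij}Z_jC_j\quad(i\ne j),\qquad
 \partial_ZB=F_j^TZ_jC_j+C_j^TZ_j^TF_j .
\end{equation}

\subsection{Regular perturbations}

A \emph{test} is a matrix function $T(\Phi,\theta)$, with parameters $\theta$ in an open subset of $\Real^p$, of one of three kinds:
\begin{enumerate}
\item[(a)] $T=F_i$, with $p=2P$;
\item[(b)] $T=B-\lambda I$, with $p=2P+1$;
\item[(c)] $T=\diag(\mu_1DAD-I,\dots,\mu_kDAD-I)$, with $k\le n$ and $p=n+k$.
\end{enumerate}
In (a) and (b) we fix a program shape with $P\le n^2$ steps. The parameters are its constants, together with $\lambda$ in (b). They are restricted so that the matrix computed by the program has a positive-definite symmetric part, and $C$ is the square root of that part. In (c) the parameters are the positive diagonal matrix $D$ and the scalars $\mu_j$. There are $2^{\poly(n)}$ tests, and each is smooth in $(\Phi,\theta)$.

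Let $\Gamma\ge1$. We call $\Phi$ \emph{regular} if the following implication holds for every test $T$, every $\theta$, every $\alpha>0$, and all orthonormal $V$ and $W$:
\begin{equation}\label{eq:regular}
 \begin{gathered}
 \text{if }\ \norm{V^T(\partial_ZT)W}_F\ge\alpha\norm Z_F
 \ \text{ for all $Z$ in a subspace of dimension $p+2$,}\\
 \text{then }\ \max\{\norm{V^TT},\norm{TW}\}>\alpha/\Gamma .
 \end{gathered}
\end{equation}
In words, tuning $p$ parameters cannot make a part of $T$ very small if that part is sensitive to $\Phi$ in $p+2$ independent directions. This is a quantitative form of the dimension count that shows generic matrices to be rigid \cite{V77}.

\begin{lemma}\label{lem:regular}
There is an absolute integer constant $a_0$ with the following property. Let $\Gamma=2^{n^{a_0}}$, and draw the entries of the matrices $\Phi_i-I_N$ independently and uniformly from $\{4^{-n}t/\Gamma: t=0,\dots,\Gamma-1\}$. Then, for every fixed $A_0$, the matrix $\Phi$ is regular with probability at least $1-2^{-n}$.
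\end{lemma}

The proof is in appendix~\ref{app}. Because $\Gamma$ does not depend on the entries of $A_0$, we may now choose
\begin{equation}\label{eq:params}
 \eta=8^{-n}/\Gamma,\qquad R=16n\eta^{-n},\qquad\rho=9\Gamma R .
\end{equation}
These numbers have $\poly(n)$ bits, so $A$ can be generated in polynomial time.

The following lemma supplies the subspaces needed in \eqref{eq:regular}.

\begin{lemma}\label{lem:sym}
Let $G_1,G_2\in\Real^{N\times s}$, and suppose $\alpha\equiv\sigma_u(G_1)\sigma_u(G_2)>0$. There is a subspace of $\Real^{N\times N}$ of dimension $u(u+1)/2$ on which
\[
 \norm{G_1^TZG_2+G_2^TZ^TG_1}_F\ge\alpha\norm Z_F .
\]
\end{lemma}

\begin{proof}
Let $U_i\Sigma_iV_i^T$ be the leading rank-$u$ part of an SVD of $G_i$, and let $V_1^TV_2=O_1\Theta O_2^T$ be an SVD. For symmetric $Y\in\Real^{u\times u}$ put
\[
 Z=U_1\Sigma_1^{-1}O_1YO_2^T\Sigma_2^{-1}U_2^T,\qquad
 K=G_1^TZG_2=V_1O_1YO_2^TV_2^T .
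\]
The map $Y\mapsto Z$ is injective, and $\norm K_F=\norm Y_F\ge\alpha\norm Z_F$. Since $\trace(K^2)=\trace(Y\Theta Y\Theta)\ge0$, we have $\norm{K+K^T}_F^2=2\norm K_F^2+2\trace(K^2)\ge\norm K_F^2$.
\end{proof}

In the next three lemmas, $\Phi$ is regular and $M$ has cost at most $P$, where $1\le P\le n^{2-\delta}$. We put $u=\lceil3\sqrt P\,\rceil$. By \eqref{eq:sizes},
\begin{equation}\label{eq:u}
 u(u+1)/2\ge2P+3,\qquad u\le4\sqrt P\le h .
\end{equation}

\subsection{Large eigenvalues}

\begin{lemma}\label{lem:large}
If the formula is unsatisfiable, then $\sigma_h(B)\ge R\,\smin(B)$.
\end{lemma}

\begin{proof}
Give each index $i$ of $A_0$ the weight $w_i=\sigma_{4h}(C_i)>0$, and select an occurrence of largest weight in each clause. As before, two selected occurrences $i=(c,l)$ and $j=(g,\neg l)$ are complementary. We bound $w_iw_j$, $\sigma_{2h}(F_i)$, and $\sigma_h(B)$ in turn.

For each of the six occurrences $t$ in $c$ and $g$, require $\Phi_t^Ty$ to be orthogonal to the leading $4h-1$ left singular vectors of $C_t$. These are fewer than $N$ linear conditions, so they hold for some unit $y\in\Real^N$. Then $\norm{C_t^T\Phi_t^Ty}\le2w_t$. We have $B=G(S\otimes I_N)G^T$ with $G=C\Phi^T(U\otimes I_N)$, and
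\[
 \norm{G(e_c\otimes y)}=\Bigl\|\sum_{t\text{ in }c}C_t^T\Phi_t^Ty\Bigr\|\le6w_i,
 \qquad \norm{G(e_g\otimes y)}\le6w_j .
\]
Since $(e_c\otimes y)^T(S^{-1}\otimes I_N)(e_g\otimes y)=1$, identity \eqref{eq:pinv} gives
\begin{equation}\label{eq:step1}
 w_iw_j\ge\smin(B)/36 .
\end{equation}

Next let $V$ and $W$ be orthonormal bases for the complements of the leading $2h-1$ left and right singular vectors of $F_i$. Then $\norm{V^TF_i}=\norm{F_iW}=\sigma_{2h}(F_i)$. For $Z$ supported in block $j$, \eqref{eq:derivs} gives
\[
 V^T(\partial_ZF_i)W=(V^TA_{ij})Z_j(C_jW).
\]
Because $A_{ij}=\rho^2\Phi_i^T\Phi_j$, we have $\sigma_{2h}(V^TA_{ij})\ge\rho^2/2$. By interlacing, $\sigma_{2h}(C_jW)\ge w_j$. The hypothesis of \eqref{eq:regular} for test (a) therefore holds with $\alpha=\rho^2w_j/2$, on a subspace of dimension $4h^2\ge2P+2$. Hence
\begin{equation}\label{eq:step2}
 \sigma_{2h}(F_i)\ge\rho^2w_j/(2\Gamma).
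\end{equation}

Finally let $V$ consist of orthonormal eigenvectors of $B$, omitting the $h-1$ whose eigenvalues have largest modulus. Then $\norm{BV}=\sigma_h(B)$. Interlacing gives $\sigma_h(C_iV)\ge w_i$ and $\sigma_h(F_iV)\ge\sigma_{2h}(F_i)$. Apply Lemma~\ref{lem:sym} to $F_iV$ and $C_iV$, with $Z$ supported in block $i$. By \eqref{eq:derivs} and \eqref{eq:u}, we may use \eqref{eq:regular} for test (b) with $\lambda=0$ and $W=V$. Together with \eqref{eq:step1} and \eqref{eq:step2}, this yields
\[
 \sigma_h(B)\ge\frac{w_i\,\sigma_{2h}(F_i)}{\Gamma}
 \ge\frac{\rho^2\,\smin(B)}{72\,\Gamma^2}\ge R\,\smin(B).
\]
\end{proof}

\subsection{Clusters}

Large eigenvalues would be harmless if they fell into a few tight clusters. Regularity excludes this too. We form the groups of section~\ref{sec:groups} with $h$ and $\eta$ from \eqref{eq:sizes} and \eqref{eq:params}. Their centers are nonzero because $B$ has rank $rN\ge h$.

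\begin{lemma}\label{lem:cluster}
There are at least $n^{1-\delta}/\sqrt P$ groups.
\end{lemma}

\begin{proof}
Suppose a group with center $\lambda$ has at least $2mu$ members, and let $V$ hold their orthonormal eigenvectors. Then $\norm{(B-\lambda I)V}\le\eta|\lambda|$, and all singular values of $V^TBV$ are at least $|\lambda|/2$. By \eqref{eq:Bsum} and the Weyl inequalities for singular values of sums and products,
\begin{align*}
 |\lambda|/2\le\sigma_{m(2u-2)+1}(V^TBV)
 &\le\sum_{i=1}^m\sigma_{2u-1}\bigl((F_iV)^TC_iV\bigr)\\
 &\le\sum_{i=1}^m\sigma_u(F_iV)\,\sigma_u(C_iV).
\end{align*}
Some term of the last sum is at least $|\lambda|/(2m)$. Lemma~\ref{lem:sym} and \eqref{eq:regular} for test (b) then give $\eta|\lambda|>|\lambda|/(2m\Gamma)$, contrary to \eqref{eq:params}. The number of groups is therefore at least
\[
 \frac h{2mu}\ge\frac n{192\,m^2\sqrt P}\ge\frac{n^{1-\delta}}{\sqrt P}.
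\]
\end{proof}

For a diagonal preconditioner we can treat all groups together.

\begin{lemma}\label{lem:diag}
If $M$ is diagonal, there are at least $n^{1-\delta}$ groups.
\end{lemma}

\begin{proof}
Write $C=D$. Let the groups have centers $\lambda_1,\dots,\lambda_k$ and orthonormal eigenvector matrices $V_1,\dots,V_k$. In test (c) take $\mu_j=1/\lambda_j$ and $V=W=\diag(V_1,\dots,V_k)$. Then $\norm{V^TT}=\norm{TW}\le\eta$.

By the Cauchy--Binet formula, the orthonormal $n\times h$ matrix $[V_1\ \cdots\ V_k]$ has an $h\times h$ minor of modulus at least $2^{-n/2}$. Some block $i$ contains $h'\ge h/m$ of the rows of this minor. The Laplace expansion along those rows has at most $2^{n/2}$ terms, and all minors have modulus at most 1. So there is an $h'\times h'$ minor inside block $i$ of modulus at least $2^{-n}$. Let $Q\in\Real^{N\times h'}$ be block $i$ of the corresponding $h'$ eigenvectors. The singular values of the square submatrix are at most 1, so each is at least $2^{-n}$. Hence $\sigma_{h'}(Q)\ge2^{-n}$.

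Let $Y\in\Real^{h'\times h'}$ be symmetric, with zero entries between eigenvectors from different groups. These matrices form a space of dimension at least $h'^2/(2k)$. Let $\widehat Y\in\Real^{n\times n}$ have $(Q^\dagger)^TYQ^\dagger$ as its $i$th diagonal block and zeros elsewhere. Order the coordinates by decreasing $d_t$, and write $\widehat Y=L+L^T$ with $L$ lower triangular in that order. Put $Z=DLD^{-1}$. Then $Z$ is block diagonal, the map $Y\mapsto Z$ is linear and injective, and
\[
 \norm Z_F\le\norm L_F\le\norm{\widehat Y}_F\le4^n\norm Y_F,
 \qquad \partial_ZB=L^TB+BL .
\]
Thus $V_j^T(\partial_ZB)V_j/\lambda_j$ differs from $V_j^T\widehat YV_j$ by at most $2\eta\norm L_F$ in Frobenius norm. The block-diagonal matrix with blocks $V_j^T\widehat YV_j$ contains $Y$ as a principal submatrix. It follows that
\[
 \norm{V^T(\partial_ZT)W}_F\ge\norm Y_F-2n\eta\norm L_F
 \ge\tfrac12\norm Y_F\ge8^{-n}\norm Z_F .
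\]
If $h'^2/(2k)\ge n+k+2$, then \eqref{eq:regular} would give $\eta>8^{-n}/\Gamma=\eta$. Hence $h'^2/(2k)<3n$, and
\[
 k>\frac{h^2}{6m^2n}=\frac n{3456\,m^4}\ge n^{1-\delta}.
\]
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Fix $0<\delta<1$. There is a randomized polynomial-time algorithm that maps a formula to a rational symmetric matrix $A$ of order $n$ with the following properties.
\begin{enumerate}
\item If the formula is satisfiable, there is always a diagonal preconditioner $M$ with $\kappa_M(A)\le1+2^{-n}$ and $\phi_2(A,M)\le2^{-n}$.
\item If the formula is unsatisfiable, then with probability at least $1-2^{-n}$ both of the following hold.
\begin{itemize}
\item For all $1\le P\le n^{2-\delta}$, every preconditioner $M$ of cost at most $P$ has $\kappa_M(A)\ge2^n$, and $\phi_k(A,M)\ge3/4$ for all $k\le n^{1-\delta}/\sqrt P$.
\item Every diagonal preconditioner $M$ has $\phi_k(A,M)\ge3/4$ for all $k\le n^{1-\delta}$.
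\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $A$ from \eqref{eq:A}, with $\Phi$ drawn as in Lemma~\ref{lem:regular} and $\rho$ from \eqref{eq:params}.

If $D_0$ is diagonal of order $m$, then $D=D_0\otimes I_N$ commutes with $\Phi$. Therefore $\kappa(DAD)\le\kappa(\Phi)^2\kappa(D_0A_0D_0)$. Since $\norm{\Phi-I}\le n4^{-n}$, we have $\kappa(\Phi)^2\le1+2^{-n-1}$. Part~1 follows from Theorem~\ref{thm:scaling} and \eqref{eq:two}, with $M=D^{-2}$.

In part~2, $\Phi$ is regular with the stated probability. Lemma~\ref{lem:large} then gives $\kappa_M(A)\ge R\ge2^n$. It also applies to diagonal $M$, whose cost is at most $n\le n^{2-\delta}$. Lemmas~\ref{lem:large}--\ref{lem:diag} supply the hypotheses of Lemma~\ref{lem:stag}, which gives both bounds on $\phi_k$.
\end{proof}

\begin{corollary}\label{cor:search}
Fix $0<\delta<1$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider rational symmetric matrices $A$ for which some diagonal preconditioner gives condition number at most $1+2^{-n}$. For each of the following tasks, no randomized polynomial-time algorithm succeeds with probability at least $2/3$ on every such $A$. The output is a program for $M^{-1}$ with rational constants.
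\begin{enumerate}
\item Find $M$ of cost at most $n^{2-\delta}$ with $\kappa_M(A)<2^n$.
\item Find $M$, given by $P$ steps with $1\le P\le n^{2-\delta}$, such that $\phi_k(A,M)<3/4$ for some $k\le n^{1-\delta}/\sqrt P$.
\item Find a diagonal $M$ such that $\phi_k(A,M)<3/4$ for some $k\le n^{1-\delta}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Run the supposed algorithm, within its time bound, on the matrix of Theorem~\ref{thm:main}. Answer ``unsatisfiable'' if the output is not a preconditioner of the required form. Otherwise check whether $\sigma_h(B)\ge R\,\smin(B)$ and, for tasks 2 and 3, whether the number of groups meets the bound of Lemma~\ref{lem:cluster} or \ref{lem:diag}, respectively. These checks compare rational multiples of eigenvalues of the rational matrix $M^{-1}A$, so they take polynomial time. Answer ``unsatisfiable'' if they all pass, and ``satisfiable'' otherwise.

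For an unsatisfiable formula and regular $\Phi$, the checks pass. For a satisfiable formula, a successful output fails a check, by $R\ge2^n$ for task 1 and by Lemma~\ref{lem:stag} for the others. This would place satisfiability in BPP.
\end{proof}

\section{Nearly nonsingular or nearly semidefinite matrices}\label{sec:alg}

The matrices above have many positive, many negative, and many zero eigenvalues. Let $n_+$, $n_-$, and $n_0$ be these three numbers. We show that an exponential gap in the condition number can be hard only when all three are unbounded, unless $\mathrm P=\mathrm{NP}$.

Let $\ell$ be the encoding length of $A$, so that $\kappa(A)\le2^{\poly(\ell)}$. We use two standard facts.
\begin{itemize}
\item If $G\in\Real^{n\times q}$ has rank $q$ and its square submatrix $G_{\mathcal J}$ with rows $\mathcal J$ has the largest determinant in modulus, then all entries of $GG_{\mathcal J}^{-1}$ have modulus at most 1. Thus $\norm{GG_{\mathcal J}^{-1}}^2\le qn$; see \cite{GTZ97}.
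\item Suppose a convex function on a box can be evaluated to any accuracy in polynomial time, and that its Lipschitz constant and the size of the box are at most $2^{\poly(\ell)}$. Then the ellipsoid method minimizes it to within $2^{-\poly(\ell)}$ in polynomial time \cite{GLS88}.
\end{itemize}

\begin{lemma}\label{lem:range}
There is a diagonal $D_*$ whose entries are powers $2^t$, with integers $|t|\le\poly(\ell)$, such that $1/20\le\norm{D_*AD_*}\le1$ and $\kappa(D_*AD_*)\le10\kappa^*(A)$.
\end{lemma}

\begin{proof}
Choose $D=\diag(2^{\xi_i})$ with $\norm{DAD}=1$ and $\kappa(DAD)\le2\kappa^*(A)$, and let $\Lambda>\ell$. Sort the points $0,\pm\xi_1,\dots,\pm\xi_n$. Keeping 0 fixed, shorten every gap longer than $\Lambda$ to length $\Lambda$. The new exponents have modulus at most $n\Lambda$.

Each sum $\xi_i+\xi_j$ is the difference of two of the points. It is therefore unchanged, or else it keeps its sign and has modulus at least $\Lambda$ before and after. If $a_{ij}\ne0$, then $\xi_i+\xi_j\le\ell$. So every entry of $DAD$ that changes has modulus at most $2^{\ell-\Lambda}$ before and after. The rank is unchanged and $\smin(DAD)\ge1/(2\kappa(A))$. For suitable $\Lambda=\poly(\ell)$, the nonzero singular values thus change by at most 10\%. Now round each entry of $D$ down to a power of 2 and halve it. This multiplies each singular value by a number in $[1/16,1/4]$.
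\end{proof}

\begin{theorem}\label{thm:alg}
Let $q=\min\{n_+,n_-,n_0\}$. A diagonal preconditioner $M$ with $\kappa_M(A)=O(1+qn)\,\kappa^*(A)$ can be computed deterministically in time $\ell^{O(q+1)}$.
\end{theorem}

\begin{proof}
We generate $\ell^{O(q+1)}$ candidates and return the best. Put $B_*=D_*AD_*$, and let $E_{\mathcal J}$ hold the unit vectors with indices in $\mathcal J$.

\emph{Case $q=n_0$.} For each set $\mathcal I$ of $n-q$ indices whose principal submatrix $A_{\mathcal I}$ is nonsingular, define
\[
 f_{\mathcal I}(\xi)=\log\norm{DAD}+\log\norm{D_{\mathcal I}^{-1}A_{\mathcal I}^{-1}D_{\mathcal I}^{-1}},
 \qquad D=\diag(2^{\xi_i}).
\]
This function is Lipschitz. It is convex by the three-lines theorem, since the norms do not depend on the imaginary part of a complex $\xi$ (compare \cite{SO90}). Interlacing gives $\log\kappa(DAD)\le f_{\mathcal I}(\xi)$. We minimize each $f_{\mathcal I}$ to within 1 over the box of Lemma~\ref{lem:range}.

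For $q=0$ this proves the claim. For $q\ge1$, let $V$ be a basis of the nullspace of $B_*$, let $\mathcal J$ maximize $|\det V_{\mathcal J}|$, and let $\mathcal I$ be its complement. The projector $\Pi=I-VV_{\mathcal J}^{-1}E_{\mathcal J}^T$ has zero rows in $\mathcal J$ and satisfies $B_*\Pi=B_*$ and $\norm\Pi^2=\norm{I-\Pi}^2\le qn$. From $B_*=\Pi^TB_*\Pi$ we see that $(B_*)_{\mathcal I}$ is nonsingular. The matrix $G=\Pi B_*^\dagger\Pi^T$ is supported on $\mathcal I\times\mathcal I$ and satisfies $B_*GB_*=B_*$, so its nonzero block is $(B_*)_{\mathcal I}^{-1}$. Hence $f_{\mathcal I}\le\log(qn\,\kappa(B_*))$ at $D_*$, as required.

\emph{Case $q=n_-$.} We first list matrices $\widehat A$ satisfying $-\widehat A\preceq A\preceq\widehat A$, one of which has
\begin{equation}\label{eq:major}
 \norm{D_*\widehat AD_*}\le1+8qn .
\end{equation}
If $q=0$, take $\widehat A=A$. Otherwise use symmetric elimination to compute a rational $Y_0\in\Real^{n\times q}$ with $Y_0^TAY_0\prec0$. For each set $\mathcal J$ of $q$ indices, and each $q\times q$ diagonal $\Delta$ with entries among the powers of 2 in Lemma~\ref{lem:range}, form
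\[
 Y=Y_0(\Delta E_{\mathcal J}^TAY_0)^{-1}-E_{\mathcal J}\Delta,\qquad
 K=-AY(Y^TAY)^{-1}Y^TA,\qquad \widehat A=A+2K .
\]
Discard a choice if $Y$ is undefined or $Y^TAY$ is not negative definite. Then $K\succeq0$. Also
\[
 x^T(A+K)x=\max_z\,(x+Yz)^TA(x+Yz)\ge0,
\]
since a negative value would give a negative-definite subspace of dimension $q+1$. Thus $\widehat A\succeq\pm A$.

Let $\mathcal J$ give the largest minor of $D_*AY_0$, and let $\Delta$ be the corresponding part of $D_*$. Expanding $Y^TAY$ gives
\[
 Y^TAY\preceq-2I+E_{\mathcal J}^TB_*E_{\mathcal J}\preceq-I .
\]
Moreover $\norm{D_*AY}\le\sqrt{qn}+1$. Hence $\norm{D_*KD_*}\le4qn$, which proves \eqref{eq:major}.

Now regard $X=D^2$ as the variable. The function $\norm{D\widehat AD}=\norm{\widehat A^{1/2}X\widehat A^{1/2}}$ is convex in $X$. Write $A=USU^T$ with $U$ of full column rank and $S$ nonsingular. For $s\ge0$, we have $\smin(DAD)\ge s$ if and only if $-U^TXU\preceq sS^{-1}\preceq U^TXU$. So $\smin(DAD)$ is concave in $X$. For each listed $\widehat A$ and each power of two $\chi$ in $[1,2^{\poly(\ell)}]$, maximize the concave function
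\[
 \psi(X)=\smin(DAD)-\norm{D\widehat AD}/\chi
\]
over the box given by Lemma~\ref{lem:range}. Any $X$ with $\psi(X)>0$ has $\kappa(DAD)<\chi$. If $\widehat A$ satisfies \eqref{eq:major} and $\chi$ is the first power of two above $400(1+8qn)\kappa^*(A)$, then $\psi(D_*^2)\ge1/(400\kappa^*(A))\ge2^{-\poly(\ell)}$. The ellipsoid method therefore finds such an $X$, and we take $M=X^{-1}$.

\emph{Case $q=n_+$.} Replace $A$ by $-A$.
\end{proof}

For $q=0$ this recovers, up to a constant factor, the known results cited in section~\ref{sec:intro}.

\section{Conclusion}

Indefiniteness and singularity are each compatible with efficient optimal scaling. Together they allow a nearly perfect diagonal preconditioner to encode a satisfying assignment. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time construction of preconditioners with cost $n^{2-\delta}$ can then be guaranteed to compete with the best diagonal one, either in condition number or in worst-case MINRES iterations. A guarantee for singular indefinite systems needs further structure, and a bound on one of the three inertia indices is enough for a polynomial approximation of the condition number.

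These are worst-case results. The matrices in Theorem~\ref{thm:main} have dense blocks and entries of polynomially many bits, and the stagnating right-hand side depends on the preconditioner. We do not know whether the iteration bounds extend to matrices with $O(n)$ nonzeros, whether $n^{1-\delta}/\sqrt P$ can be raised to $n^{2-\delta}/P$, or whether the factor $O(1+qn)$ in Theorem~\ref{thm:alg} can be made independent of $n$.

\appendix
\section{Proof of Lemma~\ref{lem:regular}}\label{app}

We use two facts from real algebraic geometry.
\begin{enumerate}
\item[(F1)] A semialgebraic map on a set $\mathcal E\subseteq\Real^d$ is continuously differentiable on an open subset whose complement in $\mathcal E$ has measure zero \cite{BCR98}.
\item[(F2)] Let a subset of $\Real$ be defined by a first-order formula with at most two quantifier blocks, at most $s$ variables, and at most $s$ real polynomials of degree at most $s$. Then it is a union of at most $2^{\poly(s)}$ points and intervals, whatever the coefficients are. This follows from quantifier elimination \cite{R92}, \cite[Chapter~14]{BPR06}.
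\end{enumerate}
Bounding variations by counting components is a familiar method \cite{YC04}, as is the passage from volumes to grids \cite{Ko95}.

Fix a test $T$ and the sizes of $V$ and $W$. Let $\mathcal E\subseteq\mathcal Q$ be the set of $\Phi$ for which \eqref{eq:regular} fails with these choices. With $\epsilon=\alpha/\Gamma$, failure means that there are $\theta$, $\epsilon>0$, orthonormal $V,W$, and a subspace $\mathcal Z$ of dimension $p+2$ such that
\begin{equation}\label{eq:fail}
 \norm{V^TT}\le\epsilon,\qquad\norm{TW}\le\epsilon,\qquad
 \norm{V^T(\partial_ZT)W}_F\ge\Gamma\epsilon\norm Z_F\quad(Z\in\mathcal Z).
\end{equation}
A \emph{witness} $w$ lists $\theta$, $\epsilon$, $V$, $W$, the matrix $Y=V^TTW/\epsilon$, an orthonormal basis of $\mathcal Z$, and auxiliary variables. The auxiliary variables are the intermediate results of the program on the unit vectors, the matrix $C$, Gram factors that express semidefinite inequalities, and inverses that express strict positivity. The condition that $w$ is a witness for $\Phi$ then consists of $\poly(n)$ polynomial equations of bounded degree in $\poly(n)$ variables. The numbers $\Gamma$ and $a_{ij}$ enter only as coefficients.

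\emph{Selecting a witness.} Let $\mathcal E_\beta$ be the set of $\Phi\in\mathcal Q$ that have a witness of norm at most $\beta$. Suppose its volume relative to $\mathcal Q$ is $v>0$. For $\Phi\in\mathcal E_\beta$ these witnesses form a compact set, and we let $w(\Phi)$ be the lexicographically least. This map is semialgebraic, so (F1) applies.

Let $f(\Phi)$ be an entry of $V$, $W$, or $Y$ in $w(\Phi)$. Then $|f|\le1$. On a line parallel to a coordinate axis, each level set of $f$ is defined with two quantifier blocks: there is a witness with the given value of $f$, and it is lexicographically no larger than every other witness. By (F2), the level set has at most $2^{\poly(n)}$ components. Integrating over the levels shows that the integral of $|f'|$ along the line is at most $2^{\poly(n)}$.

Now integrate over the other coordinates, and sum over all entries $f$ and all axes. The cube has side $4^{-n}$. It follows that at some point $\Phi$ where $w$ is differentiable, all partial derivatives of $V$, $W$, and $Y$ are at most $2^{\poly(n)}/v$ in modulus.

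\emph{Freezing the parameters.} At this point, the derivatives of $\theta$ and $\epsilon$ in the direction $\Phi Z$ are $p+1$ linear functionals of $Z$. They all vanish at some $Z\in\mathcal Z$ with $\norm Z_F=1$. Differentiating $\epsilon Y=V^TTW$ in this direction gives
\[
 \epsilon\dot Y=\dot V^TTW+V^T(\partial_ZT)W+V^TT\dot W .
\]
By \eqref{eq:fail},
\[
 \Gamma\le\norm{\dot Y}_F+\norm{\dot V}_F+\norm{\dot W}_F\le2^{\poly(n)}/v .
\]
This bound does not depend on $\beta$. Letting $\beta\to\infty$ shows that $\mathcal E$ has relative volume at most $2^{\poly(n)}/\Gamma$.

\emph{Passing to the grid.} By (F2), $\mathcal E$ meets each axis-parallel line in at most $2^{\poly(n)}$ points and intervals. On that line, its relative length differs from its share of the $\Gamma$ grid points by at most $2^{\poly(n)}/\Gamma$. Replace the continuous coordinates of $\Phi$ by discrete ones, one at a time. This shows that a random grid point lies in $\mathcal E$ with probability at most $2^{\poly(n)}/\Gamma$.

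Finally, sum over the $2^{\poly(n)}$ tests and the possible sizes of $V$ and $W$. The probability that $\Phi$ is not regular is at most $2^{\poly(n)}/\Gamma$, where the polynomial is independent of $A_0$ and $\Gamma$. A sufficiently large $a_0$ makes this at most $2^{-n}$.

\end{document}
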